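# CONVERGENCE OF THE SEED CONJUGATE GRADIENT METHOD AT EVERY RESTART

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the single seed conjugate gradient (CG) method for $AX=B$, with $A$ symmetric positive definite, in exact arithmetic. Chan and Wan bounded the error of the second seed by a deflated CG estimate plus a constant perturbation term. We improve their theorem in two ways. For arbitrary $A$ and $B$, we replace the perturbation term by a multiplicative factor, for as long as the later seeds together have taken no more steps than the first. Our main theorem then determines the error of every seed at every step, from above and below, by applying a combinatorial rule to the classical minimax bound for CG. It assumes independent Gaussian right-hand sides, eigenvalues separated from each other and from zero by at least $\|A\|/\Gamma$, and an interval of the spectrum that is densely filled relative to the total number of steps. It holds with probability at least $1-1/\Gamma$, up to a factor $\Gamma^{O(2^p)}$ for the $p$th seed. Under the same assumptions, if all systems share one tolerance, the number of steps saved by seeding has a bound independent of that tolerance.

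**Key words.** seed method, multiple right-hand sides, conjugate gradient method, superlinear convergence, orthogonal polynomials

**AMS subject classifications.** 65F10, 42C05, 60B20

## 1. Introduction

Consider the systems

$$AX=B,\qquad B=[b^{(1)}\cdots b^{(N)}],\tag{1}$$

where $A$ is real symmetric positive definite of order $n$. The single seed method of Smith, Peterson, and Mittra [17] applies CG to one system, the seed, and improves the others by Galerkin projection onto the Krylov subspace as it is built. It then restarts with the next system as seed. Unlike the earlier schemes of Parlett [13] and Saad [16], it stores no basis.

Chan and Wan [5] explained why the second seed often converges faster than the first. Their Theorem 3.4 bounds its error after $i$ steps in the form

$$\|e_i^{(2)}\|_A^2\le 4\rho^{2i}\|\bar e_0\|_A^2+\delta .\tag{2}$$

Here $\bar e_0$ is the initial error without its first $l$ eigencomponents, and $\rho$ is the CG rate for the remaining spectrum. The term $\delta$ measures how well the first Krylov subspace contains the first $l$ eigenvectors. It does not decrease with $i$. Moreover, (2) is only an upper bound, and it concerns only one restart.

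Erhel and Guyomarc'h [8] analyzed the projected initial guess together with an augmented CG iteration. Giraud, Ruiz, and Touhami [10] studied initial guesses built from approximate eigenvectors. The work closest to our question is that of Abdel-Rehim, Morgan, and Wilcox [1]. They observed that a second projection can restore the eigencomponents removed by the first; in one experiment the first three seeds took 617, 269, and 598 steps. They recommended seeding only once and solving that seed past convergence. Seeding has recently been combined with the reuse of CG coefficients [11]. We know of no earlier two-sided estimate for successive seeds with unrelated right-hand sides.

We first sharpen (2) without any assumption on $A$ or $B$. Theorem 3.2 shows that a seed stays within the secant of an angle of exactly deflated CG, as long as the later seeds together have taken no more steps than the first. This angle need not be small.

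Our main result, Theorem 3.7, covers all restarts and all steps. Let

$$\epsilon_i=\min_{\deg g\le i,\ g(0)=1}\ \max_{1\le k\le n}|g(\lambda_k)|\tag{3}$$

be the classical minimax bound, and attach the factor $\epsilon_j/\epsilon_{j-1}$ to the step number $j$. The state of the method is a finite set $S$ of step numbers, initially empty. A seed first uses the numbers in $S$, largest first, and then the numbers outside $S$, smallest first. Its relative error is the product of the factors used. At the restart, the used numbers that were in $S$ are deleted and the other used numbers are inserted.

We prove this rule with high probability for Gaussian right-hand sides, up to a factor $\Gamma^{O(2^p)}$ for the $p$th seed. The eigenvalues must be separated by $\|A\|/\Gamma$ and densely fill some interval; see (A1)–(A3) in section 3.2. When $N$ is fixed and $\Gamma$ is polynomial in $n$, the factor is polynomial in $n$. Such a factor is negligible on the exponential scale on which Beckermann and Kuijlaars [2, 3] describe a single CG run.

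Section 2 recalls the method and section 3 contains the analysis. Section 4 extends the deterministic bound to blocks. Section 5 works out examples, and section 6 concludes.

The eigenvalues of $A$ are $0<\lambda_1\le\dots\le\lambda_n$, with orthonormal eigenvectors $z_k$. We write $\langle u,v\rangle_A=u^TAv$, and $\perp_A$ and $\angle_A$ refer to this inner product. The Chebyshev polynomial of degree $i$ is $T_i$. For integers $a\le b$, the *segment* $(a,b]$ is $\{a+1,\dots,b\}$. Polynomials are real and arithmetic is exact.

## 2. Single seed method

The systems are taken in their given order, and the $p$th seed receives $m_p$ steps.

```
Single Seed Method

set y(j) = 0 and r(j) = b(j) for all j
for p = 1, ..., N                      % system p is the seed
  for i = 1, ..., m_p
    take one CG step on system p, with direction d
    for j = p+1, ..., N                % Galerkin projection
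      c = d'r(j) / d'Ad
      y(j) = y(j) + c d,   r(j) = r(j) - c Ad
    end for
  end for
end for
```

Let $x^{(j)}=A^{-1}b^{(j)}$, and let $e_i^{(p)}$ be the error of the $p$th seed after $i$ steps. For $i>m_p$ this means the error if its run were continued. Let $P_p$ be the $A$-orthogonal projector onto

$$K^{(p)}=\{g(A)e_0^{(p)}:\ \deg g\le m_p,\ g(0)=0\}.$$

The CG directions form an $A$-orthogonal basis of $K^{(p)}$, so the $p$th run multiplies every remaining error by $I-P_p$. With $Q_0=I$ and $Q_p=(I-P_p)Q_{p-1}$, we have

$$e_0^{(p)}=Q_{p-1}x^{(p)},\qquad \|e_i^{(p)}\|_A=\min_{\deg g\le i,\ g(0)=1}\|g(A)e_0^{(p)}\|_A.\tag{4}$$

## 3. Analysis of the single seed method

### 3.1. Rate of convergence for arbitrary right-hand sides

Let $K_s=\operatorname{span}\{b^{(1)},\dots,A^{s-1}b^{(1)}\}$ and $K_0=\{0\}$. For $p\ge2$ put

$$\tau_p=m_1-(m_2+\dots+m_{p-1}).$$

The first assertion below is the familiar reason for the short recurrences in [8, 13, 16].

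**LEMMA 3.1.** *If $v\perp_AK_\tau$ and $\deg g\le i\le\tau$, then $g(A)v\perp_AK_{\tau-i}$. If $p\ge2$ and $\tau_p\ge0$, then the range of $Q_{p-1}$ is $A$-orthogonal to $K_{\tau_p}$.*

*Proof.* The matrix $g(A)$ is self-adjoint in the $A$-inner product and maps $K_{\tau-i}$ into $K_\tau$. The second assertion is clear for $p=2$. It follows by induction, because $Q_pv=Q_{p-1}v-g(A)Q_{p-1}x^{(p)}$ for some $g$ of degree at most $m_p$. □

Fix $1\le l<n$, and let $\Pi$ be the orthogonal projector onto $Z=\operatorname{span}\{z_1,\dots,z_l\}$. Let $\Theta_s$ be the maximum of $\angle_A(z,K_s)$ over nonzero $z\in Z$. As in [5, 19], we compare with the errors $\bar e_i$ of the CG process whose initial error is $\bar e_0=(I-\Pi)e_0^{(p)}$. Put $\kappa_R=\lambda_n/\lambda_{l+1}$ and $\rho=(\sqrt{\kappa_R}-1)/(\sqrt{\kappa_R}+1)$.

**THEOREM 3.2.** *Let $p\ge2$ and $\tau=\tau_p\ge0$. For $0\le i\le\tau$,*

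$$\cos\Theta_{\tau-i}\,\|e_i^{(p)}\|_A\le\|\bar e_i\|_A\le\|e_i^{(p)}\|_A.\tag{5}$$

*If $\lambda_{l+1}<\lambda_n$, then for every $i\ge0$,*

$$\|e_i^{(p)}\|_A^2\le4\rho^{2i}\|\bar e_0\|_A^2+\min\Big\{\sin^2\Theta_\tau\,\|e_0^{(p)}\|_A^2,\ \min_{0\le j\le\min(i,\tau)}4\rho^{2j}\tan^2\Theta_{\tau-j}\,\|\bar e_0\|_A^2\Big\},\tag{6}$$

*where terms with an infinite tangent are omitted.*

*Proof.* If $v\perp_AK_s$, then $|\langle v,z\rangle_A|\le\sin\Theta_s\|v\|_A\|z\|_A$ for all $z\in Z$. Hence

$$\|\Pi v\|_A\le\sin\Theta_s\|v\|_A,\qquad\|(I-\Pi)v\|_A\ge\cos\Theta_s\|v\|_A.\tag{7}$$

Write $\bar e_i=g(A)\bar e_0$ with $\deg g\le i$ and $g(0)=1$, and let $v=g(A)e_0^{(p)}$. Then $(I-\Pi)v=\bar e_i$, and $v\perp_AK_{\tau-i}$ by Lemma 3.1. Now (4) and (7) give the first inequality in (5). The second holds because $(I-\Pi)e_i^{(p)}$ is admissible in the minimization that defines $\bar e_i$.

For (6), let $\xi(t)=(\lambda_n+\lambda_{l+1}-2t)/(\lambda_n-\lambda_{l+1})$ and $q_i(t)=T_i(\xi(t))/T_i(\xi(0))$. Then $|q_i|\le2\rho^i$ on $[\lambda_{l+1},\lambda_n]$. For $0<t\le\lambda_{l+1}$ we have $q_i(t)=\cosh(ia)/\cosh(ib)$ with $0\le a<b$, which is positive and decreasing in $i$. Thus, for $j\le i$,

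$$\|e_i^{(p)}\|_A^2\le4\rho^{2i}\|\bar e_0\|_A^2+\|\Pi q_j(A)e_0^{(p)}\|_A^2 .$$

If also $j\le\tau$, then $q_j(A)e_0^{(p)}\perp_AK_{\tau-j}$. By (7), the last term is at most $\tan^2\Theta_{\tau-j}\|q_j(A)\bar e_0\|_A^2$. For $j=0$ it is also at most $\sin^2\Theta_\tau\|e_0^{(p)}\|_A^2$. □

*Remarks.*

1. The argument for (2) in [5] corresponds to $p=2$ and the first entry of the minimum in (6). That entry is useful only when the angle is as small as the desired accuracy. In contrast, if $\Theta_s\le\pi/4$, then (5) keeps the second seed within a factor $\sqrt2$ of exactly deflated CG for $m_1-s$ steps.

2. The angles must be taken in the $A$-inner product, since the projected error is $A$-orthogonal to $K_{m_1}$. The formula for $\delta$ printed in [5] uses Euclidean angles and needs this correction. For $A=\operatorname{diag}(10^{-4},1,2)$, $b^{(1)}=(10,1,0)^T$, $b^{(2)}=(1,-10,0)^T$, $m_1=l=1$, and $i=0$, it would bound $10100$ by about $500$.

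### 3.2. Lanczos connection

For the rest of section 3 we make three assumptions, with an integer $M\ge1$ and a number $\Gamma$.

- **(A1)** $A$ is scaled so that $\lambda_n=1$. With $\lambda_0=0$, we have $\lambda_k-\lambda_{k-1}\ge1/\Gamma$ for $1\le k\le n$.
- **(A2)** Some interval $J\subseteq[0,1]$ splits into $100(M+1)$ disjoint cells of equal length, each containing at least $16N+64\log\Gamma$ eigenvalues.
- **(A3)** The $b^{(j)}$ are independent standard Gaussian vectors. Each $m_p$ is a measurable function of $b^{(1)},\dots,b^{(p)}$, and $m_1+\dots+m_N\le M$.

Assumption (A3) allows a seed to be stopped by a test on its own error or residual. The assumptions imply $\Gamma\ge n\ge1600N(M+1)$.

The letter $C$ denotes an absolute constant that may change from line to line. We write $X\lesssim Y$ for $X\le\Gamma^CY$, and $X\approx Y$ if $X\lesssim Y\lesssim X$. This notation absorbs constants and fixed powers of $n$.

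We treat the origin as one more node. For $0\le k\le n$ and $0\le i<n$, define

$$\sigma_k(i)=\min_{\deg g\le i,\ g(\lambda_k)=1}\Big(\sum_{j\ne k}g(\lambda_j)^2\Big)^{1/2},\qquad H_k(W)=\prod_{i\in W}\frac{\sigma_k(i)}{\sigma_k(i-1)}.$$

In this subsection, sums over nodes include $j=0$. The numbers $\sigma_k(i)$ are positive and nonincreasing in $i$, and $\sigma_k(0)=\sqrt n$. Thus $H_k(W)\le1$, and $H_k((0,i])=\sigma_k(i)/\sqrt n$.

**LEMMA 3.3.** *Let $0\le k\le n$.*

*(a) $\sigma_k(i-1)\lesssim\sigma_k(i)$ for $1\le i\le M$.*

*(b) If $W\subseteq(0,M]$ is a union of at most $r$ segments, there is a polynomial $F_W$ of degree at most $|W|$ such that*

$$F_W(\lambda_k)=1,\qquad|F_W(\lambda_j)|\le\Gamma^{Cr}\frac{H_k(W)}{H_j(W)}\quad(0\le j\le n).$$

*Proof.* Let $\pi_0,\dots,\pi_n$ be the orthonormal polynomials, with positive leading coefficients, for $(f,g)=\sum_jf(\lambda_j)g(\lambda_j)$. These are the Lanczos polynomials of the nodes. The numerator polynomials [18] are

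$$\psi_i(t)=\sum_j\frac{\pi_i(t)-\pi_i(\lambda_j)}{t-\lambda_j}.$$

Both sequences satisfy

$$\beta_{i+1}y_{i+1}=(t-\alpha_i)y_i-\beta_iy_{i-1}\qquad(1\le i<n),\tag{8}$$

with $0\le\alpha_i\le1$ and $0<\beta_i\le1$. Also $\psi_0=0$ and $\beta_1\pi_0\psi_1=1$, so (8) gives

$$\beta_{i+1}(\pi_i\psi_{i+1}-\pi_{i+1}\psi_i)=1\qquad(0\le i<n).\tag{9}$$

We claim that, at every node and for $1\le i\le n$,

$$|\pi_i(\lambda_k)|\le\sigma_k(i-1),\qquad|\psi_i(\lambda_k)|\lesssim1/\sigma_k(i-1),\qquad\beta_i\gtrsim1.\tag{10}$$

The first bound holds because $\pi_i$ is orthogonal to the minimizer for $\sigma_k(i-1)$.

For the others, let $g(t)=(\pi_i(t)-\pi_i(\lambda_k))/(t-\lambda_k)$. It has degree $i-1$, and $|g(\lambda_j)|\le2\Gamma$ for $j\ne k$. The definition of $\sigma_k$ gives $|g(\lambda_k)|\le2\Gamma\sqrt n/\sigma_k(i-1)$. Hence $(g,g)^{1/2}\lesssim1/\sigma_k(i-1)$. Since $\psi_i(\lambda_k)=(g,1)$, the second bound follows.

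Comparing leading coefficients shows that $1/\beta_i=(g,\pi_{i-1})$, whichever node was used to define $g$. Choose a node with $|\pi_n(\lambda_k)|\ge(n+1)^{-1/2}$. At this node $\sigma_k(i-1)\ge\sigma_k(n-1)\gtrsim1$ by the first bound. This proves the third.

Now put $u_k(i)=\max(|\pi_i(\lambda_k)|,|\pi_{i+1}(\lambda_k)|)$. From (9) and (10) we get $u_k(i)\gtrsim\sigma_k(i)$. Solving (8) for its lowest term and using (10) gives $u_k(i)\lesssim u_k(i+1)\le\sigma_k(i)$ for $i\le n-2$. Therefore

$$u_k(i)\approx\sigma_k(i)\qquad(0\le i\le n-2),\tag{11}$$

and (a) follows from $u_k(i-1)\lesssim u_k(i)$.

For (b), it suffices to treat one nonempty segment $W=(a,b]$ and multiply the resulting polynomials. Let $F_{a,b}=\pi_a\psi_b-\pi_b\psi_a$. As a sequence in $b$ it satisfies (8), with $F_{a,a}=0$ and $F_{a,a+1}=1/\beta_{a+1}$. So its degree is $b-a-1$ for $b>a$.

Consider the four polynomials $F_{a',b'}$ with $a'\in\{a,a+1\}$ and $b'\in\{b,b+1\}$. They have degree at most $b-a$. By (10) and (11), at every node,

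$$|F_{a',b'}(\lambda_j)|\lesssim\frac{\sigma_j(a)}{\sigma_j(b)}+\frac{\sigma_j(b)}{\sigma_j(a)}\le\frac2{H_j(W)}.$$

On the other hand, (9) gives

$$\pi_{a'}=\beta_{b+1}\big(F_{a',b+1}\pi_b-F_{a',b}\pi_{b+1}\big).$$

Hence one of the four has modulus at least $u_k(a)/(2u_k(b))\gtrsim1/H_k(W)$ at $\lambda_k$. Divide it by its value there. □

For a finite set $S$ of positive integers, list the elements of $S$ in decreasing order, followed by the other positive integers in increasing order. Let $U(S,i)$ be the set of the first $i$ entries of this list. Then $U(S,i)\subseteq S$ or $U(S,i)\supseteq S$. If $S\subseteq(0,M]$ and $i\le M$, then $U(S,i)\subseteq(0,M]$.

The next lemma solves a weighted form of the extremal problem. Define

$$\Sigma_k(S,i)=\min_{\deg g\le i,\ g(\lambda_k)=1}\Big(\sum_{j\ne k}H_j(S)^2g(\lambda_j)^2\Big)^{1/2}.$$

**LEMMA 3.4.** *Let $S\subseteq(0,M]$ be a union of at most $r$ segments. For $0\le i\le M$ and $0\le k\le n$,*

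$$\Gamma^{-C(r+1)}\le\frac{\Sigma_k(S,i)}{H_k(U(S,i))}\le\Gamma^{C(r+1)}.$$

*Proof.* Write $U=U(S,i)$, and let $g_a$ be the minimizer for $\sigma_k(a)$. Then $|g_a(\lambda_j)|\le\sqrt n\,H_k((0,a])$ for $j\ne k$. Every set to which we apply Lemma 3.3 below has at most $r+1$ segments.

For the upper bound, write $U$ as a disjoint union $(0,b]\cup W'$ with $W'\subseteq S$. Here $b=0$ if $i\le|S|$, and otherwise $b$ is the $i$th entry of the list. The polynomial $g=g_bF_{W'}$ is admissible. For $j\ne k$,

$$H_j(S)|g(\lambda_j)|\le\Gamma^{C(r+1)}H_k(U)\frac{H_j(S)}{H_j(W')}\le\Gamma^{C(r+1)}H_k(U).$$

For the lower bound, the case $S=U=\emptyset$ is trivial. Otherwise let $h=\max(S\cup U)$. We can write

$$(0,h]=(0,a]\cup W\cup U\quad\text{disjointly, with }W\cap S=\emptyset.\tag{12}$$

If $i\le|S|$, choose $a\le h$ with $U=S\cap(a,h]$. If $i>|S|$, choose $a=0$.

The optimality conditions for $g_h$ say that the numbers $c_j=g_h(\lambda_j)/\sigma_k(h)^2$ satisfy

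$$f(\lambda_k)=\sum_{j\ne k}c_jf(\lambda_j)\quad(\deg f\le h),\qquad\sum_{j\ne k}c_j^2=\sigma_k(h)^{-2}.\tag{13}$$

Fix $j\ne k$, and take for $f$ the product of $t-\lambda_k$ and the minimizer for $\sigma_j(h-1)$. The Cauchy–Schwarz inequality and Lemma 3.3(a) give

$$|c_j|\le\Gamma\,\frac{\sigma_j(h-1)}{\sigma_k(h)}\lesssim\frac{H_j((0,h])}{H_k((0,h])}.$$

Now let $g$ be admissible for $\Sigma_k(S,i)$. By (12), the polynomial $f=g\,g_aF_W$ has degree at most $h$. Applying (13) to it yields

$$1\le\Gamma^{C(r+1)}\sum_{j\ne k}\frac{H_j((0,h])}{H_k((0,h])}\,H_k((0,a])\,\frac{H_k(W)}{H_j(W)}\,|g(\lambda_j)|
=\frac{\Gamma^{C(r+1)}}{H_k(U)}\sum_{j\ne k}H_j\big((0,h]\setminus W\big)|g(\lambda_j)|.$$

Since $S\subseteq(0,h]\setminus W$, each weight in the last sum is at most $H_j(S)$. One more use of the Cauchy–Schwarz inequality completes the proof. □

### 3.3. Error of the initial guess

We next find the size of each eigencomponent after a restart. The difficulty is the lower bound, since the contributions of different seeds could cancel. Assumption (A2) will exclude this.

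The vectors $\hat z_k=z_k/\sqrt{\lambda_k}$, $1\le k\le n$, are $A$-orthonormal. We write $[v]_k=\langle v,\hat z_k\rangle_A$, and from now on sums over coordinates run from $1$ to $n$. Put

$$Q_p^*=(I-P_1)\cdots(I-P_p),\qquad\gamma_{p,k}=\|Q_{p-1}^*\hat z_k\|_2.$$

Let $J$ have midpoint $c$ and half-length $\ell$. Set $D=M+1$ and $\zeta=c+\mathrm i\ell/D$. Each cell contains at least two eigenvalues, so $\operatorname{Im}\zeta\ge1/\Gamma$. Also $|\lambda_j-\zeta|\le2$ for all $j$.

We use two standard facts. First, a polynomial $f$ of degree at most $d$ with $|f|\le1$ on $[-1,1]$ satisfies the Chebyshev and Bernstein inequalities [4]:

$$|f(t)|\le T_d(2)\ \ (-2\le t\le2),\qquad|f'(t)|\le\frac d{\sqrt{1-t^2}}\ \ (-1<t<1),\qquad|f(\mathrm iy)|\le e^{dy}\ \ (y>0).$$

Second, for $d\ge N$, all singular values of a $d\times N$ standard Gaussian matrix lie within $\sqrt N+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ [7, Theorem II.13].

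**LEMMA 3.5.** *With probability at least $1-1/\Gamma$, both of the following hold.*

*(a) For $1\le p\le j\le N$ and all $k$,*
$$\Gamma^{-4}\gamma_{p,k}\le|[Q_{p-1}x^{(j)}]_k|\le\Gamma\gamma_{p,k}.$$

*(b) For all polynomials $f_1,\dots,f_N$ of degree at most $D$,*
$$\max_q|f_q(\zeta)|\le e^3\Big\|\sum_{q=1}^Nf_q(A)b^{(q)}\Big\|_2.$$

*Proof.* We have $[Q_{p-1}x^{(j)}]_k=(b^{(j)})^TQ_{p-1}^*\hat z_k$. Given $b^{(1)},\dots,b^{(p-1)}$, this is a centered Gaussian with standard deviation $\gamma_{p,k}$. Each pair of inequalities in (a) therefore fails with probability at most $2\Gamma^{-4}$. There are at most $N^2n\le\Gamma^3/8$ pairs.

For (b), let $d=\lceil16N+64\log\Gamma\rceil$ and select $d$ eigenvalues in each cell. For a given cell, let $Y$ be the $d\times N$ matrix whose rows are $y_j^T=z_j^TB$ for the selected indices. It is standard Gaussian, and there are at most $\Gamma/16$ cells. So, except with probability $(\Gamma/8)e^{-d/32}\le1/(8\Gamma)$, every such $Y$ has its singular values in $[\frac12\sqrt d,\frac32\sqrt d]$. We assume this.

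Map $J$ affinely onto $[-1,1]$, and regard $f=(f_1,\dots,f_N)^T$ as a function of the new variable. The point $\zeta$ becomes $\mathrm i/D$, and the cells have length $w=1/(50D)$. We localize with a weight, as for incomplete polynomials [12]; compare [14] for scalar polynomials at equally spaced points. Put

$$G(t)=(1-t^2)^Df(t).$$

We may assume $f\ne0$ and normalize so that $\max_{[-1,1]}\|G\|_2=\|G(t_0)\|_2=1$.

On $[-\frac12,\frac12]$ we have $\|f\|_2\le(4/3)^D$. Chebyshev's inequality, applied to $v^Tf$ for unit vectors $v$, gives $\|f\|_2\le(16/3)^D$ on $[-1,1]$. Hence $1-t_0^2\ge3/16$. On a cell whose closure contains $t_0$ we thus have $\sqrt{1-t^2}\ge0.4$. Since $\deg G\le3D$, Bernstein's inequality gives $\|G'\|_2\le8D$ there.

For the selected points $t_j$ of this cell,

$$\sum_j\big(y_j^T(G(t_j)-G(t_0))\big)^2\le w\int_{\rm cell}\|YG'(t)\|_2^2\,dt\le(0.24)^2d .$$

Also $\|YG(t_0)\|_2\ge0.5\sqrt d$. It follows that

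$$\Big\|\sum_qf_q(A)b^{(q)}\Big\|_2\ge\Big(\sum_j(y_j^TG(t_j))^2\Big)^{1/2}\ge0.26\sqrt d\ge1.$$

Finally, the weight is at least one at $\mathrm i/D$, and each component of $G(\mathrm i/D)$ has modulus at most $e^3$. □

From now on we work on the event of Lemma 3.5. Since $\gamma_{1,k}=\lambda_k^{-1/2}$, part (a) gives

$$|[x^{(j)}]_k|\approx1,\qquad\|x^{(j)}\|_A\approx1.\tag{14}$$

Each $Q_p$ is a contraction in the $A$-norm, so all errors have $A$-norm $\lesssim1$.

The next lemma says that the initial error of a seed is governed by the last Krylov subspace alone. Its constants do not depend on $p$.

**LEMMA 3.6.** *Let $p<N$, $m_p\ge1$, and $e_0^{(p)}\ne0$. For $1\le k\le n$, put $\phi_k=\angle_A(z_k,K^{(p)})$. Then*

$$|[e_0^{(p+1)}]_k|\approx\sin\phi_k\cos\phi_k .$$

*Proof.* Write $e=e_0^{(p)}$, $m=m_p$, $\nu=\sin\phi_k\cos\phi_k$, and $v=(I-P_p)\hat z_k$. Then

$$[v]_k=\sin^2\phi_k,\qquad\sum_{j\ne k}[v]_j^2=\nu^2.\tag{15}$$

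We begin with the upper bound. Since $Ae\in K^{(p)}$, we have $v\perp_AAe$. By (15), this gives $\lambda_k|[e]_k|\sin^2\phi_k\le\nu\|e\|_A$. Let $e'=Q_{p-1}x^{(p+1)}$. Lemma 3.5(a) shows that $|[e']_k|\lesssim|[e]_k|$. Therefore

$$|[e_0^{(p+1)}]_k|=|\langle e',v\rangle_A|\le|[e']_k|\sin^2\phi_k+\nu\|e'\|_A\lesssim\nu .$$

For the lower bound it suffices, by Lemma 3.5(a), to show that $\gamma_{p+1,k}\gtrsim\nu$. We may assume $\nu>0$. Put

$$\omega=-(A-\lambda_kI)v=(A-\lambda_kI)P_p\hat z_k.$$

Then $\omega=f(A)Ae$ for a polynomial $f$ of degree at most $m$. By (15) and (A1), $\|\omega\|_A\ge\nu/\Gamma$. Since $v\perp_AK^{(p)}$, the vector $\omega$ is $A$-orthogonal to $g(A)Ae$ whenever $\deg g\le m-2$.

We first show that $f(\zeta)$ is not small. The quotient $(f(t)-f(\zeta))/(t-\zeta)$ has degree at most $m-1$, and its coefficient of $t^{m-1}$ is real. The orthogonality just noted removes all its other terms. Hence

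$$\sum_j\frac{[\omega]_j^2}{\lambda_j-\zeta}-f(\zeta)\sum_j\frac{[\omega]_j[Ae]_j}{\lambda_j-\zeta}\quad\text{is real.}$$

Let $R^2=\sum_j[\omega]_j^2/|\lambda_j-\zeta|^2$, so that $R\ge\|\omega\|_A/2$. Taking imaginary parts gives $R^2\operatorname{Im}\zeta\le|f(\zeta)|\,R\,\|Ae\|_A$. Thus

$$|f(\zeta)|\gtrsim\nu.\tag{16}$$

We now exclude cancellation. Let $\mathcal S=K^{(1)}+\dots+K^{(p-1)}$. Both $e-x^{(p)}$ and $Q_p^*\hat z_k-v$ lie in $\mathcal S$. By induction on $p$, every element of $\mathcal S$ has the form $\sum_{q<p}g_q(A)x^{(q)}$ with $\deg g_q\le m_1+\dots+m_{p-1}$. Consequently

$$-A(A-\lambda_kI)Q_p^*\hat z_k=Af(A)b^{(p)}+\sum_{q<p}f_q(A)b^{(q)},$$

where all polynomials on the right, including $tf(t)$, have degree at most $M+1$. The left side has Euclidean norm at most $\gamma_{p+1,k}$. Lemma 3.5(b) holds for all polynomials simultaneously, so it applies here. With (16), it gives

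$$\gamma_{p+1,k}\ge e^{-3}|\zeta f(\zeta)|\gtrsim\nu,$$

where $e^{-3}$ is the numerical constant of Lemma 3.5(b). □

*Remark.* Forsythe [9] studied restarted CG through a recursion for the eigencomponents; see also [6]. That problem has one right-hand side and a fixed restart length. Lemma 3.6 provides such a recursion for unrelated right-hand sides and arbitrary run lengths.

### 3.4. Rate of convergence at every restart

With $\epsilon_i$ as in (3), and with $\triangle$ denoting symmetric difference, define

$$E(W)=\prod_{j\in W}\frac{\epsilon_j}{\epsilon_{j-1}},\qquad S_1=\emptyset,\qquad S_{p+1}=S_p\,\triangle\,U(S_p,m_p).$$

A restart either deletes the largest elements of $S_p$ or replaces $S_p$ by $(0,b]\setminus S_p$ for some $b\le m_p$. So $S_p$ has at most $p-1$ segments and lies in $(0,\max_{q<p}m_q]$.

**THEOREM 3.7.** *There is an absolute constant $C$ such that, under* (A1)–(A3), *the following holds with probability at least $1-1/\Gamma$. For all $1\le p\le N$ and $0\le i\le M$,*

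$$\Gamma^{-C2^p}E\big(U(S_p,i)\big)\le\frac{\|e_i^{(p)}\|_A}{\|x^{(p)}\|_A}\le\Gamma^{C2^p}E\big(U(S_p,i)\big).\tag{17}$$

*Moreover, for $1\le k\le n$,*

$$\Gamma^{-C2^p}H_k(S_p)\le|[e_0^{(p)}]_k|\le\Gamma^{C2^p}H_k(S_p).\tag{18}$$

*Proof.* We prove by induction that $|[e_0^{(p)}]_k|$ is within a factor $\Gamma^{c_p}$ of $H_k(S_p)$ for all $k$, where $c_1=C$ and $c_{p+1}=2c_p+Cp$. This gives (18), because $c_p=O(2^p)$. The case $p=1$ is (14).

Suppose the claim holds for some $p<N$. If $m_p=0$, then $Q_p=Q_{p-1}$ and $S_{p+1}=S_p$, and Lemma 3.5(a) gives the claim for $p+1$.

Let $m=m_p\ge1$, $e=e_0^{(p)}$, $S=S_p$, and $U=U(S,m)$. All coordinates of $e$ are nonzero. The definition of the angle gives

$$|[e]_k|\tan\phi_k=\min_{\substack{\deg g\le m\\ g(0)=0,\ g(\lambda_k)=1}}\Big(\sum_{j\ne k}[e]_j^2g(\lambda_j)^2\Big)^{1/2}.\tag{19}$$

The right side is at least $\Gamma^{-c_p}\Sigma_k(S,m)$, because the node $\lambda_0$ contributes nothing when $g(0)=0$. It is at most $\Gamma^{c_p+1}\Sigma_k(S,m-1)$, as we see by multiplying the minimizer for $\Sigma_k(S,m-1)$ by $t/\lambda_k$.

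The sets $U(S,m-1)$ and $U$ differ by one element. Lemmas 3.3(a) and 3.4 therefore show that $\tan\phi_k$ is within a factor $\Gamma^{2c_p+Cp}$ of $H_k(U)/H_k(S)$. One of $S$ and $U$ contains the other, so

$$\min\Big\{\frac{H_k(U)}{H_k(S)},\frac{H_k(S)}{H_k(U)}\Big\}=H_k(S\,\triangle\,U)=H_k(S_{p+1}).$$

Also $\sin\phi_k\cos\phi_k$ is within a factor two of $\min(\tan\phi_k,\cot\phi_k)$. Lemma 3.6 now completes the induction.

By (4) and the claim, $\|e_i^{(p)}\|_A$ is within a factor $\Gamma^{c_p}$ of $\Sigma_0(S_p,i)$. By Lemma 3.4, the latter is within $\Gamma^{Cp}$ of $H_0(U(S_p,i))$. Finally, $\epsilon_j\le\sigma_0(j)\le\sqrt n\,\epsilon_j$, and the products $H_0$ and $E$ telescope on each of the at most $p$ segments of $U(S_p,i)$. They therefore agree within $\Gamma^{Cp}$. Together with (14), this proves (17). □

*Remarks.* The following special cases hold up to the factors in the theorem.

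1. If $p\ge2$ and $i\le\tau_p$, the error is $\epsilon_{\tau_p}/\epsilon_{\tau_p-i}$. The later seeds draw on one common supply of $m_1$ steps, and each continues where its predecessor stopped.

2. If $i\ge\max_{q<p}m_q$, then $U(S_p,i)=(0,i]$ and the error is $\epsilon_i$. A seed that runs as long as its longest predecessor has the error of unseeded CG.

3. If $m_2=m_1$, then $S_3=\emptyset$. By (18), every eigencomponent of the third system is back at its original size. This proves a form of the effect observed in [1].

For a common tolerance we can avoid the exponent $2^p$. Let $\mu(\eta)=\min\{i:\epsilon_i\le\eta\}$. Unseeded CG reaches relative error $\eta$ in at most $\mu(\eta)$ steps.

**COROLLARY 3.8.** *Let $0<\eta<1$, and assume* (A1) *and* (A2) *with $M=N\mu(\eta)$. Let the right-hand sides be independent standard Gaussian vectors. Stop each seed at the first $i$ with $\|e_i^{(p)}\|_A\le\eta\|x^{(p)}\|_A$. Then, with probability at least $1-1/\Gamma$,*

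$$\mu(\eta)-\mu(\Gamma^{-Cp})\le m_p\le\mu(\eta)\qquad(1\le p\le N).$$

*Proof.* Put $m=\mu(\eta)$ and $S=(0,m]$. By (4), $m_p\le m$, so (A3) holds. We show that

$$|[e_0^{(p)}]_k|\ge\nu_pH_k(S)\quad\text{for all }k,\qquad\text{with }\nu_1\gtrsim1\text{ and }\nu_{p+1}\gtrsim\nu_p.$$

The case $p=1$ is (14). A restart with $m_p=0$ is covered by Lemma 3.5(a).

Let $m_p\ge1$. Taking $g=t/\lambda_k$ in (19) gives $\cot\phi_k\gtrsim|[e_0^{(p)}]_k|\ge\nu_pH_k(S)$. Since $m_p\le m$ and $|[e_0^{(p)}]_k|\lesssim1$, formula (19) and Lemma 3.4 also give

$$\tan\phi_k\gtrsim\nu_p\Sigma_k(S,m)\gtrsim\nu_pH_k(S).$$

Lemma 3.6 completes the induction, so we may take $\nu_p=\Gamma^{-Cp}$.

The stopping test, (4), and Lemma 3.4 now yield

$$\eta\gtrsim\nu_p\Sigma_0(S,m_p)\gtrsim\nu_p\,\epsilon_m/\epsilon_{m-m_p}.$$

By Lemma 3.3(a), $\epsilon_m\gtrsim\epsilon_{m-1}>\eta$. Hence $\epsilon_{m-m_p}>\Gamma^{-Cp}$ after enlarging $C$, which means that $m-m_p<\mu(\Gamma^{-Cp})$. □

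## 4. Block seed method

In the block seed method of [5], each seed is a block of systems and is solved by block CG. We assume that no breakdown occurs. Let $\mathcal K_s$ be the block Krylov subspace of the first block after $s$ steps. Define $\Theta_s$ with $\mathcal K_s$ in place of $K_s$, and define $\tau_p$ from the numbers of block steps.

Let $\mathcal E_i$ be the error matrix of the $p$th block seed. Let $\bar{\mathcal E}_i$ be the error matrix of the block Galerkin process started from $(I-\Pi)\mathcal E_0$. The estimate in [5, Theorem 5.4] concerns a sum over the columns. Ours holds for each column, and does not need (A1)–(A3).

**THEOREM 4.1.** *For $p\ge2$, $0\le i\le\tau_p$, and every coefficient vector $c$,*

$$\cos\Theta_{\tau_p-i}\,\|\mathcal E_ic\|_A\le\|\bar{\mathcal E}_ic\|_A\le\|\mathcal E_ic\|_A.$$

*Proof.* Since $A\mathcal K_s\subseteq\mathcal K_{s+1}$, the proof of Lemma 3.1 shows that the columns of $\mathcal E_0$ are $A$-orthogonal to $\mathcal K_{\tau_p}$. Thus every element of

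$$\mathcal V=\mathcal E_0c+\operatorname{range}[A\mathcal E_0,\dots,A^i\mathcal E_0]$$

is $A$-orthogonal to $\mathcal K_{\tau_p-i}$. The vectors $\mathcal E_ic$ and $\bar{\mathcal E}_ic$ have least $A$-norm in $\mathcal V$ and $(I-\Pi)\mathcal V$, respectively. Both inequalities follow from (7) and $\|(I-\Pi)v\|_A\le\|v\|_A$. □

## 5. Examples

We take $A=n^{-1}\operatorname{diag}(1,\dots,n)$, the family used in the experiments of [5], with Gaussian right-hand sides. All values below are derived from the theorems.

Let $N$ be fixed and $n\to\infty$. Choose integers $m$ with $\sqrt{n\log n}\ll m\ll n/\log n$, and put $L=m^2/(2n)$. Then (A1) and (A2) hold with $\Gamma=n$ and any $M=O(m)$. The conclusions hold with probability at least $1-1/n$.

The discrete Chebyshev polynomial $t_h$ on $\{0,\dots,n-1\}$ has squared norm $n\prod_{r\le h}(n^2-r^2)/(2h+1)$. Its defining difference formula gives $|t_h(-1)|=\prod_{r\le h}(n+r)$; see [18, section 2.8]. Hence

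$$\sigma_0(i)^{-2}=\frac1n\sum_{h=0}^i(2h+1)\prod_{r=1}^h\frac{n+r}{n-r}.$$

For a set $W\subseteq(0,M]$ with boundedly many segments, it follows that

$$-\log E(W)=(1+o(1))\sum_{j\in W}\frac jn+O(\log n).\tag{20}$$

Thus the segment $(am,bm]$ contributes $(b^2-a^2+o(1))L$.

*Example 1.* We prescribe the run lengths of six seeds. By Theorem 3.7, the final relative error of each is $e^{-(\alpha+o(1))L}$, with $\alpha$ as follows.

| $p$ | $m_p$ | $S_p$ | $U(S_p,m_p)$ | $\alpha$ | $\alpha$ without seeding |
|---|---|---|---|---|---|
| 1 | $2m$ | $\emptyset$ | $(0,2m]$ | 4 | 4 |
| 2 | $m$ | $(0,2m]$ | $(m,2m]$ | 3 | 1 |
| 3 | $3m$ | $(0,m]$ | $(0,3m]$ | 9 | 9 |
| 4 | $m$ | $(m,3m]$ | $(2m,3m]$ | 5 | 1 |
| 5 | $m$ | $(m,2m]$ | $(m,2m]$ | 3 | 1 |
| 6 | $m$ | $\emptyset$ | $(0,m]$ | 1 | 1 |

For comparison, the perturbation term of [5] comes from Saad's eigenvector estimate [15]. For every $l\ge1$ it contains the summand

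$$\|e_0^{(2)}\|_2^2\,\lambda_1\tan^2\angle(b^{(1)},z_1)\,\big/\,T_{m_1-1}\big(1+\tfrac2{n-2}\big)^2.$$

This is at least $n^{-O(1)}e^{-O(\sqrt L)}=e^{-o(L)}$. So that bound gives no positive value of $\alpha$ for the second seed, and it does not cover seeds 3 to 6.

*Example 2.* If all seeds are stopped at relative error $e^{-L}$, Corollary 3.8 gives $m_p\sim m$ for every $p$. To leading order, seeding saves nothing.

Now stop the first seed at $e^{-rL}$, for a fixed integer $r\ge1$, and the others at $e^{-L}$. Then $m_1\sim\sqrt r\,m$. By (17) and (20), each of the seeds $2,\dots,r$ lowers $\tau_p^2$ by $(1+o(1))m^2$.

From seed $r+1$ on, $S_p$ lies in $(0,(1+o(1))m]$. For fixed $0<\delta<1$, a run of $(1+\delta)m$ steps then gives $\alpha=(1+\delta)^2$, whereas $(1-\delta)m$ steps give $\alpha\le1-\delta^2$. Hence

$$m_p\sim\big(\sqrt{r-p+2}-\sqrt{r-p+1}\big)m\quad(2\le p\le r+1),\qquad m_p\sim m\quad(p\ge r+2).$$

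With $r=N-1$, the total number of steps is asymptotic to $2\sqrt{N-1}\,m$, compared with $Nm$ for a common tolerance.

## 6. Conclusion

For arbitrary data, a seed stays within a secant factor of exactly deflated CG until the later seeds have together used as many steps as the first. The same holds for each column of a block seed. For Gaussian right-hand sides, under (A1)–(A3), we have determined the convergence of every seed at every step. The rule shows how an advantage is built up by a long run and then spent by the runs that follow.

The factor $\Gamma^{C2^p}$ in the main theorem has not been optimized. Because of it, the theorem does not predict the moderate savings seen at practical tolerances, such as the step counts quoted from [1]. We have not proved the rule for block seeds, multiple eigenvalues, or finite precision arithmetic. Nor have we addressed the separate question in [5] of how many restarts are needed when $B$ has low rank.
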